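# Tangency at singularity without regularity: finite-dimensional reduction and Artin approximation for balanced polynomial equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finitely many polynomial equations $F(x)=0$ on a real Banach space, with no surjectivity assumption on any derivative of $F$. Instead, $F$ is required to be *balanced*, which is an indefiniteness condition on $F''$. Complex polynomial mappings, real mappings affine in each of finitely many blocks of variables, and strongly indefinite quadratic mappings are balanced. We prove that a balanced mapping factors through an open mapping onto $\mathbb R^N$, where $N$ is bounded in terms of the number of equations, the degree and the balance constant. For these mappings we obtain a complete description of the tangent cone, a Hölder error bound and Artin's approximation theorem, with orders that depend on the space only through the balance constant. We also obtain a multiplier rule without constraint qualification. The approximation theorem fails if either balance or polynomiality is dropped.

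**Keywords** Tangent cone · Degenerate mapping · Artin approximation · Error bound · Optimality conditions

**Mathematics Subject Classification** 46G25 · 13B40 · 49K27 · 90C30

## 1 Introduction

Optimality conditions for the problem

$$\min\ \varphi(x)\quad\text{subject to}\quad F(x)=0 \tag{1.1}$$

depend on the structure of the set $M=F^{-1}(0)$ near a feasible point $x^*$. Here $X$ is a Banach space, $\varphi:X\to\mathbb R$ and $F:X\to\mathbb R^m$. The first object to be found is the tangent cone

$$TM(x^*)=\{h\in X\mid \operatorname{dist}(x^*+th,M)=o(t)\ \text{as}\ t\downarrow0\}.$$

If $F'(x^*)$ is onto, Lusternik's theorem gives $TM(x^*)=\operatorname{Ker}F'(x^*)$. For degenerate points, the $p$-regularity theory asks for surjectivity of an operator built from higher derivatives, see Tretyakov (1984), Ledzewicz and Schättler (1998), Brezhneva and Tretyakov (2003). Bednarczuk and Tretyakov (2017) use several directions at once. They correct a curve with fractional powers,

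$$x^*+th_1+t^{1+\gamma}h_2+\dots+t^{1+(l-1)\gamma}h_l, \tag{1.2}$$

to an exact solution under hypotheses that include surjectivity of a modified factor operator. They point out that this does not yield the whole tangent cone.

This raises two questions. Do the curves (1.2) detect every tangent vector? Can a sufficiently accurate approximate solution be corrected when no operator is onto?

For polynomials in finitely many variables both answers are positive, by the Łojasiewicz inequality, curve selection and the theorems of Artin (1968, 1969). If $\dim X=\infty$, then $\operatorname{Ker}F'(x^*)$ is infinite-dimensional, so the Lyapunov–Schmidt reduction does not lead to that case. Stiefenhofer (2019) proves results of Artin type in Banach spaces under a direct sum condition, which is again a surjectivity requirement. Rond (2020) shows that Artin's theorem fails over Banach algebras. It also fails for four real quadratic equations (Example 3.10).

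We answer both questions positively for *balanced* polynomial mappings (Definition 2.1). Let $d$ be the degree of $F$ and $\kappa$ its balance constant. The results are as follows.

1. We have $F=G\circ g$, where $G$ is a polynomial mapping on $\mathbb R^N$ with $N\le N_0(m,d,\kappa)$, and $g:X\to\mathbb R^N$ is onto and open (Theorem 3.3).
2. Every approximate power series solution of sufficiently high order can be corrected to a convergent solution (Theorem 3.6).
3. A Hölder error bound holds on bounded sets. A vector $h_1$ is tangent if and only if some curve (1.2) has residual $o(t^\mu)$, where $\gamma$, $l$ and $\mu$ depend only on $m,d,\kappa$ (Theorem 3.8).
4. A multiplier rule in normal form holds at every local minimizer of a differentiable objective (Theorem 4.1).

These statements have content in finite dimensions too. The general error bound order for real polynomial systems is exponential in the number of variables (Kurdyka and Spodzieja 2014). For $m$ real equations that are affine in each of $d$ blocks, we get an order that depends only on $m$ and $d$. Likewise, the bound of Artin (1969) depends on the number of unknowns, whereas ours for complex systems does not. We have not found these statements in the literature. For complex systems in finitely many variables, an error bound of this kind is due to Ji et al. (1992). Complex analytic sets in Banach spaces are treated by Ramis (1970).

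The algebraic half of the proof is borrowed. Ananyan and Hochster (2020) showed that polynomials of bounded number and degree can be expressed through boundedly many highly independent forms. We use the approach of Erman et al. (2019). Over $\mathbb C$ such forms take arbitrary prescribed values (Kazhdan and Ziegler 2020). Over $\mathbb R$ they need not, and algebraic independence gives no norm estimates.

Our main step, Lemma 3.4, proves a uniform positivity statement over $\mathbb R$, from which solvability with norm estimates follows. Its penalty argument is related to the index estimates of Arutyunov (2000) and to the local maximum sets of Słodkowski (1986). The successive choice of mutually orthogonal vectors goes back to Brauer (1945).

## 2 Elements of the theory of polynomial mappings

Throughout, $X$ is a real Banach space. A *form of degree* $e\ge1$ is the restriction of a continuous $e$-linear functional to the diagonal. A *polynomial* is a constant plus a finite sum of forms. We write $\partial_v$ for the derivative along $v$ and $|\cdot|$ for a Euclidean norm.

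**Definition 2.1** Let $\kappa\ge1$ be an integer. A polynomial mapping $F:X\to\mathbb R^m$ is *$\kappa$-balanced* if there is a subspace $X_0\subset X$ of codimension at most $\kappa$ with the following property. For each finite-dimensional subspace $V\subset X_0$ there are linear operators $J_1,\dots,J_\kappa:V\to X$ such that

$$F''(x)[u]^2+\sum_{i=1}^{\kappa}F''(x)[J_iu]^2=0\qquad\text{for all }x\in X,\ u\in V. \tag{2.1}$$

The mapping is *balanced* if this holds for some $\kappa$.

Translations, repetition of equations and addition of linear equations all preserve this property.

*Example 2.2* (a) A complex polynomial mapping on a complex Banach space, regarded as a real mapping, is $1$-balanced. Take $J_1u=iu$.

(b) Let $X=\mathbb R^a\times X_1\times\dots\times X_r$, and let $F$ be a polynomial mapping that is affine in each of the last $r$ variables separately. Take $X_0=\{0\}\times X_1\times\dots\times X_r$, and let the $J_i$ be the nontrivial changes of sign of the blocks, supplemented by zero operators. The mixed terms in (2.1) cancel and the diagonal terms vanish. Thus $\kappa=\max(a,2^r)$ will do.

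(c) The balanced quadratic mappings are determined in Proposition 3.5.

For $e\ge1$, let $\mathcal H_e=\mathcal H_e(F)$ be the linear span of the forms

$$w\mapsto F_j^{(e)}(x)[w]^e,\qquad x\in X,\quad j=1,\dots,m,$$

and put $\mathcal H=\bigcup_e\mathcal H_e$. We use three properties of these spaces.

- The homogeneous parts of positive degree of each $F_j$ belong to $\mathcal H$.
- We have $\partial_v\mathcal H_e\subset\mathcal H_{e-1}$ for $e\ge2$. Indeed, $F_j^{(e-1)}(x+sv)[w]^{e-1}$ is a polynomial in $s$, so its derivative at $s=0$ is a fixed linear combination of its values.
- If $F$ satisfies (2.1), then every element of $\mathcal H$ satisfies it with the same $J_i$, because (2.1) passes to translates and to homogeneous parts.

For a form $f$ of degree $e$, define its *coefficients* $f_\alpha:X^K\to\mathbb R$ by

$$f(s_1x_1+\dots+s_Kx_K)=\sum_{|\alpha|=e}f_\alpha(x_1,\dots,x_K)\,s^\alpha .$$

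**Definition 2.3** A system of forms $g=(g_1,\dots,g_N)$ is *$K$-rich* if the functions $g_{i,\alpha}$ on $X^K$ are algebraically independent.

Richness passes to smaller $K$, to subsystems, and to nonzero linear combinations of members of equal degree.

The next lemma is a variant of the theorem of Ananyan and Hochster (2020). We give the proof, following Erman et al. (2019), because we need the forms to lie in $\mathcal H$.

**Lemma 2.4** *Given $m$, $d$ and a function $\Theta$ with positive integer values, there is $N_0$ with the following property. Every polynomial mapping $F:X\to\mathbb R^m$ of degree at most $d$, on any $X$, equals $G\circ g$, where $G$ is a polynomial mapping of degree at most $d$ and $g$ is a $\Theta(N)$-rich system of $N\le N_0$ forms from $\mathcal H(F)$.*

*Proof* We begin with a fact valid over any field of characteristic zero.

$(*)$ *Let an algebra of polynomial functions on a vector space be closed under all $\partial_v$. If it is generated by forms none of which is a polynomial in the others, then these forms are algebraically independent.*

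Suppose not, and take a nontrivial weighted homogeneous relation of least weighted degree. Write it as $\sum_{i=0}^r a_ih^i=0$, where $h$ is a generator of largest degree that occurs, the $a_i$ are polynomials in the other generators, $r\ge1$ and $a_r\ne0$. By minimality, $a_r$ is a nonzero function.

For degree reasons, $\partial_vh$ and $\partial_va_i$ are polynomials in generators other than $h$. The differentiated relation has smaller degree, so it is trivial. Its coefficients of $h^r$ and $h^{r-1}$ give

$$\partial_va_r=0,\qquad ra_r\,\partial_vh+\partial_va_{r-1}=0\qquad\text{for all }v.$$

Hence $a_r$ is a nonzero constant and $h=-a_{r-1}/(ra_r)$. This contradiction proves $(*)$.

Now suppose that for every $j$ some mapping $F^{[j]}$ on a space $X^{[j]}$ violates the lemma with $N_0=j$. Take ultraproducts along a free ultrafilter. We get a field $\mathbb K$ of characteristic zero, a $\mathbb K$-vector space $\mathbf X$, a polynomial mapping $\mathbf F$, and spaces $\mathbf H_1,\dots,\mathbf H_d$ of forms on $\mathbf X$. These satisfy $\partial_v\mathbf H_e\subset\mathbf H_{e-1}$, where $\mathbf H_0=\mathbb K$.

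In each $\mathbf H_e$, choose a basis modulo those elements that are polynomials in elements of $\mathbf H_1,\dots,\mathbf H_{e-1}$. Denote all the chosen forms by $g_\iota$. None of them is a polynomial in the others. Moreover, $\mathbf F=G(g_1,\dots,g_N)$ for finitely many of them, with $\deg G\le d$.

Put $K=\Theta(N)$. The algebra generated by all the $g_{\iota,\alpha}$ on $\mathbf X^K$ contains the coefficients of every element of every $\mathbf H_e$. It is therefore closed under differentiation. Suppose that one $g_{\iota,\alpha}$ were a polynomial in the others. Taking the part of multidegree $\alpha$ and setting $x_1=\dots=x_K$ would express $g_\iota$ through the other chosen forms, which is impossible. By $(*)$, the $g_{\iota,\alpha}$ are algebraically independent.

For a finite-dimensional subspace $U\subset\mathbf X^K$, the relations among the restrictions to $U$ of the $g_{i,\alpha}$, $i\le N$, form a prime ideal. Choose $U$ for which its height is least. The ideal does not change when $U$ is enlarged, so it is zero. By the Jacobian criterion, some Jacobian determinant of these functions is nonzero at some point.

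This fact and the identity $\mathbf F=G\circ g$ transfer to almost all indices $j$. For such $j\ge N$, this contradicts the choice of $F^{[j]}$. □

We also use three known finite-dimensional theorems.

**Theorem 2.5** (Bárány 1982) *If $y$ lies in the convex hull of each of the sets $Y_0,\dots,Y_r\subset\mathbb R^r$, then $y\in\operatorname{conv}\{y_0,\dots,y_r\}$ for some $y_j\in Y_j$.*

**Theorem 2.6** (see Kurdyka and Spodzieja 2014) *There is an integer $\mu_0=\mu_0(N,d)$ with the following property. If $G:\mathbb R^N\to\mathbb R^m$ is a polynomial mapping of degree at most $d$ and $G^{-1}(0)\neq\emptyset$, then on each bounded set $\operatorname{dist}(y,G^{-1}(0))^{\mu_0}\le C|G(y)|$ for some $C$.*

**Theorem 2.7** (Artin 1969, Theorem 6.1) *Given $n,N,m,d,c$, there is $\beta_0$ with the following property. Let $G:\mathbb R^n\times\mathbb R^N\to\mathbb R^m$ be a polynomial mapping of degree at most $d$, and let $\bar y(t)$ be a polynomial with $G(t,\bar y(t))=O(|t|^{\beta_0})$. Then there is a convergent power series $y(t)=\bar y(t)+O(|t|^c)$ with $G(t,y(t))=0$.*

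## 3 Finite-dimensional reduction and description of the tangent cone

When the factor operator is not onto, the leading terms of $F$ need not determine the tangent cone.

*Example 3.1* On $X=\mathbb R^2\times\ell^2\times\ell^2$ consider

$$F(x_1,x_2,u,v)=\big(x_1\langle u,v\rangle-x_2^4,\ \ x_2\langle u,v\rangle-x_1^4\big).$$

This mapping is balanced by Example 2.2(b), and its first two derivatives vanish at $0$. Every $h=(x_1,x_2,u,v)$ with $\langle u,v\rangle=0$ satisfies $F'''(0)[h]^3=0$, but the 3-factor operator $F'''(0)[h]^2$ has rank at most one. We shall see that only some of these vectors are tangent.

### 3.1 The reduction theorem

Let $g:X\to\mathbb R^N$ be a system of forms of degrees at most $d$. We write $g^e:X\to\mathbb R^{N_e}$ for its members of degree $e$, and we split $y\in\mathbb R^N$ accordingly as $(y^1,\dots,y^d)$.

A vector $w$ is *$e$-orthogonal* to a subspace $V$ if, for all $v\in V$ and $\sigma\in\mathbb R$,

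$$g^{e'}(v+\sigma w)=g^{e'}(v)\quad(e'<e),\qquad g^e(v+\sigma w)=g^e(v)+\sigma^eg^e(w). \tag{3.1}$$

**Definition 3.2** The system $g$ is *$b$-flexible* if there is a constant $C$ with the following property. Let $1\le e\le d$, $y\in\mathbb R^{N_e}$, $\ell\in X^*$, and let $V$ be a subspace with $\dim V\le b$. Then some $w$ is $e$-orthogonal to $V$ and satisfies

$$g^e(w)=y,\qquad \|w\|\le C|y|^{1/e},\qquad\text{and, if }e\ge2,\quad \ell(w)=0.$$

**Theorem 3.3** *Given $m,d,\kappa$ and a function $b(\cdot)$ with positive integer values, there is $N_0$ with the following property. Every $\kappa$-balanced polynomial mapping $F:X\to\mathbb R^m$ of degree at most $d$ can be written as*

$$F=G\circ g,$$

*where $G$ is a polynomial mapping of degree at most $d$ and $g$ is a $b(N)$-flexible system of $N\le N_0$ forms from $\mathcal H(F)$.*

*The mapping $g:X\to\mathbb R^N$ is onto and open. For each $R>0$ there is a constant $C$ such that*

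$$\operatorname{dist}(x,g^{-1}(y))\le C\,|g(x)-y|^{1/d!}\qquad\text{whenever }\|x\|\le R,\ |y|\le R. \tag{3.2}$$

The proof rests on the following lemma. For fixed $e\ge2$, a *lower form* is an element of $X^*$, or of $\mathcal H_{e'}$ for some $e'<e$. The point of the lemma is that $W$ and $c$ do not depend on the lower forms.

**Lemma 3.4** *Given $e\ge2$, $\nu$ and $\kappa$, there is $K$ with the following property. Let $F$ be $\kappa$-balanced, and let $P:X\to\mathbb R^r$ be a $K$-rich system of forms from $\mathcal H_e$. Then there are a finite-dimensional subspace $W\subset X$ and $c>0$ such that, for every family $f$ of at most $\nu$ lower forms,*

$$\operatorname{conv}\{P(w)\mid w\in W,\ \|w\|\le1,\ f(w)=0\}\supset\{y\mid |y|\le c\}.$$

*Proof* *Step 1: choice of $K$ and $W$.* Choose $k$ so large that

$$D:=\binom{k+e-1}{e}>\kappa k+(\kappa+1)\nu k^{e-1}, \tag{3.3}$$

and put $K=eD$. Write each of the $D$ monomials of degree $e$ in $s\in\mathbb R^k$ as $s^\alpha=s_{\alpha(1)}\cdots s_{\alpha(e)}$. Index the coordinates of $\mathbb R^K$ by the pairs $(\alpha,j)$ with $1\le j\le e$. For $\tau\in\mathbb R^D$ define

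$$T_\tau:\mathbb R^k\to\mathbb R^K,\qquad (T_\tau s)_{\alpha,j}=\tau_\alpha s_{\alpha(j)}.$$

If $Q$ is a form of degree $e$ on $\mathbb R^K$, then the coefficients of the polynomial $Q\circ T_\tau$ are $D$ forms of degree $e$ in $\tau$. Their resultant $\operatorname{Res}(Q)$ is a polynomial in $Q$. It is nonzero exactly when these forms have no common zero in $\mathbb C^D\setminus\{0\}$. For $Q(z)=\sum_\alpha\prod_jz_{\alpha,j}$ the forms are $\tau_\alpha^e$, so $\operatorname{Res}\not\equiv0$.

By richness, for every unit vector $\lambda\in\mathbb R^r$ there is a linear operator $S:\mathbb R^K\to X$ with

$$\operatorname{Res}(\langle\lambda,P\rangle\circ S)\ne0. \tag{3.4}$$

By compactness of the sphere, finitely many operators $S$ serve all $\lambda$. Let $W_0$ be the sum of their images. Take the operators $J_i$ of Definition 2.1 for $V=W_0\cap X_0$, and put $W=W_0+\sum_iJ_iV$.

*Step 2: passage to a limit.* Suppose that no $c$ works for this $W$. By separation, there are unit vectors $\lambda_n$ and families $f_n$ of at most $\nu$ lower forms such that

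$$\langle\lambda_n,P(w)\rangle\le\|w\|^e/n\qquad\text{whenever }w\in W,\ f_n(w)=0. \tag{3.5}$$

We may assume that $\lambda_n\to\lambda$. Put $p=\langle\lambda,P\rangle$, and choose $S$ from our finite list so that (3.4) holds.

Let $E$ be the space of linear operators $\xi:\mathbb R^k\to W$, with a Euclidean norm. Let $\phi_n(\xi)$ be the vector of coefficients of the polynomials $f_n\circ\xi$. It has at most $\nu k^{e-1}$ components.

The closed sets $Z_n=\phi_n^{-1}(0)$ contain $0$. After passing to a subsequence, they converge in the Painlevé–Kuratowski sense to a closed set $Z\ni0$. This means that every point of $Z$ is a limit of points $\xi_n\in Z_n$, and that every cluster point of any sequence $\xi_n\in Z_n$ lies in $Z$.

By (3.5), $p\circ\xi\le0$ on $\mathbb R^k$ for every $\xi\in Z$. Define

$$\theta(\xi)=\int_{|s|\le1}p(\xi s)\,ds,\qquad A=\{\xi\in Z\mid\theta(\xi)=0\}.$$

Then $\theta\le0$ on $Z$, we have $0\in A$, and $p\circ\xi=0$ for all $\xi\in A$.

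By (3.4), the mapping $\tau\mapsto ST_\tau$ is injective. Let $L\subset E$ be its image, and put

$$L'=\{u\in L\mid\operatorname{Im}u\subset X_0\}.$$

Then $\dim L'\ge D-\kappa k$. For $u\in L'$ the operators $J_iu$ belong to $E$, so we can define a differential operator on $E$ by

$$\Delta_u=\partial_u^2+\sum_{i=1}^\kappa\partial_{J_iu}^2.$$

If $f\in\mathcal H\cup X^*$ and $s\in\mathbb R^k$, then (2.1) shows that $\Delta_u$ annihilates the function $\xi\mapsto f(\xi s)$. Consequently,

$$\Delta_u\theta=0,\qquad\Delta_u\phi_n=0\qquad(u\in L'). \tag{3.6}$$

*Step 3: a test function.* Take linear coordinates $(\tau,\eta)$ on $E$ in which $ST_\tau=(\tau,0)$. Let $I\subset\mathbb R[\tau,\eta]$ be the homogeneous ideal generated by the coefficients of $p\circ\xi$.

By (3.4) and the Nullstellensatz, $I+(\eta)$ contains all monomials of sufficiently high degree. Induction on the degree shows that $\mathbb R[\tau,\eta]/I$ is a finitely generated $\mathbb R[\eta]$-module. So for each $\alpha$ the ideal $I$ contains a polynomial $\chi_\alpha(\tau_\alpha,\eta)$ that is monic in $\tau_\alpha$. This polynomial vanishes on $A$.

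For $\xi\in A$, let $m_\alpha(\xi)\ge1$ be the least $j$ with $\partial_{\tau_\alpha}^j\chi_\alpha(\xi)\ne0$. Choose $a\in A$ that minimizes $\sum_\alpha m_\alpha$. Each $m_\alpha$ is upper semicontinuous, so each is constant on $A$ near $a$. Put

$$h_\alpha=\partial_{\tau_\alpha}^{\,m_\alpha(a)-1}\chi_\alpha,\qquad h=(h_\alpha)_\alpha.$$

Then $h=0$ on $A$ near $a$, and the matrix $\partial h/\partial\tau$ at $a$ is diagonal and invertible. Hence

$$\Delta_u|h|^2(a)\ge2|h'(a)u|^2>0\qquad(u\in L'\setminus\{0\}).$$

We can therefore choose $\varepsilon>0$ and a closed ball $B$ centred at $a$ such that $h=0$ on $A\cap B$ and the function $\psi(\xi)=|h(\xi)|^2-\varepsilon|\xi-a|^2$ satisfies

$$\Delta_u\psi>0\ \text{ on }B\qquad(u\in L'\setminus\{0\}). \tag{3.7}$$

*Step 4: two penalties.* We have $\psi(a)=0$ and $\psi<0$ on $A\cap\partial B$. Thus $\theta<0$ on the compact set $\{\xi\in Z\cap\partial B\mid\psi(\xi)\ge0\}$. For large $\Lambda_1$ and some $\delta>0$, the function $\psi_1=\psi+\Lambda_1\theta$ therefore satisfies

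$$\psi_1(a)=0,\qquad\psi_1\le-2\delta\ \text{ on }Z\cap\partial B.$$

Fix $n$ so large that $\psi_1\le-\delta$ on $Z_n\cap\partial B$ and $\psi_1(a_n)>-\delta$ for some $a_n\in Z_n\cap B$. The mapping $\phi_n$ has no zero on the compact set $\{\xi\in\partial B\mid\psi_1(\xi)\ge\psi_1(a_n)\}$. So for large $\Lambda_2$ the function

$$\psi_2=\psi+\Lambda_1\theta-\Lambda_2|\phi_n|^2$$

is larger at $a_n$ than anywhere on $\partial B$. It attains its maximum over $B$ at an interior point $\xi$.

By (3.3), there is $u\in L'\setminus\{0\}$ with

$$\phi_n'(\xi)u=0,\qquad\phi_n'(\xi)J_iu=0\quad(i=1,\dots,\kappa).$$

Together with (3.6), this gives $\Delta_u|\phi_n|^2(\xi)=0$. By (3.6) and (3.7), $\Delta_u\psi_2(\xi)=\Delta_u\psi(\xi)>0$. This is impossible at an interior maximum. □

*Proof of Theorem 3.3* For each $N$ put

$$\nu=N\big(b(N)+(N+1)^2+1\big)^d+1.$$

Let $\Theta(N)\ge1$ be at least each of the numbers $K$ of Lemma 3.4 for $2\le e\le d$. Take the factorization given by Lemma 2.4.

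We check flexibility. If $N_e=0$, take $w=0$. For $e=1$, condition (3.1) is automatic and the linear mapping $g^1$ is onto. So let $e\ge2$ and $r=N_e\ge1$, and take $c$ from Lemma 3.4 for $P=g^e$. By homogeneity it suffices to treat $|y|=c$.

Let $U$ be a subspace with $\dim U\le b(N)+(N+1)^2$. Consider the components of $g^1,\dots,g^e$ and their iterated derivatives along a basis of $U$, and keep those of degree between $1$ and $e-1$. These are at most $\nu-1$ lower forms. By Taylor's formula, each of their common zeros is $e$-orthogonal to $U$.

Lemma 3.4 and Carathéodory's theorem now give, one after another, sets $A_0,\dots,A_r$ with the following properties.

- Each $A_j$ consists of at most $r+1$ vectors in $\operatorname{Ker}\ell$ of norm at most one.
- These vectors are $e$-orthogonal to $V+\operatorname{span}(A_0\cup\dots\cup A_{j-1})$.
- We have $y\in\operatorname{conv}g^e(A_j)$.

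By Theorem 2.5, $y$ is a convex combination $\sum_jt_jg^e(w_j)$ with $w_j\in A_j$. Put $w=\sum_jt_j^{1/e}w_j$. Applying (3.1) to $w_r,w_{r-1},\dots,w_0$ in turn shows that $w$ is $e$-orthogonal to $V$ and that $g^e(w)=y$. Also $\ell(w)=0$ and $\|w\|\le r+1$. Thus $g$ is $b(N)$-flexible.

To prove (3.2), put $x_0=x$ and $\epsilon=|g(x)-y|$. For $e=1,\dots,d$, use flexibility to choose $w_e$ that is $e$-orthogonal to $\mathbb Rx_{e-1}$ and satisfies

$$g^e(w_e)=y^e-g^e(x_{e-1}),\qquad\text{and put}\quad x_e=x_{e-1}+w_e. \tag{3.8}$$

Then $g^{e'}(x_e)=y^{e'}$ for all $e'\le e$, so $g(x_d)=y$.

The number $\epsilon$ is bounded in terms of $R$, and $g$ is Lipschitz on bounded sets. By induction, $|y^e-g^e(x_{e-1})|\le C\epsilon^{1/(e-1)!}$ and $\|x_e-x\|\le C\epsilon^{1/e!}$. This proves (3.2), which implies that $g$ is onto and open. □

In degree two, the balance condition is exactly what is needed for such a factorization to survive the addition of linear constraints.

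**Proposition 3.5** *For a polynomial mapping $F:X\to\mathbb R^m$ of degree at most two, the following are equivalent.*

1. *$F$ is balanced.*
2. *For every continuous linear $\ell:X\to\mathbb R^r$, we have $(F,\ell)=G\circ g$ for a polynomial mapping $G$ and a surjective finite system of forms $g$.*
3. *Every quadratic form $\langle\lambda,F''[\cdot]^2\rangle$ that is nonnegative on a subspace of finite codimension has finite rank.*

*Proof* The implication $1\Rightarrow2$ follows from Theorem 3.3. Put $Q(x)=F''[x]^2$.

$2\Rightarrow3$. Let $\langle\lambda,Q\rangle\ge0$ on a subspace of finite codimension. Passing to the closure, we may take this subspace to be $\operatorname{Ker}\ell$. Compare homogeneous parts in $(F,\ell)=G\circ g$. We find that $\ell$ is a linear function of $g^1$, and that $\langle\lambda,Q\rangle$ equals $\langle\omega,g^2\rangle$ plus a quadratic form in $g^1$, for some $\omega$. If $\omega\ne0$, surjectivity gives $x$ with $g^1(x)=0$ and $\langle\omega,g^2(x)\rangle<0$, a contradiction. Hence the rank is finite.

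$3\Rightarrow1$. Let $\Lambda$ be the space of those $\lambda$ for which $\langle\lambda,Q\rangle$ has finite rank. Let $X_0$ be the common kernel of the corresponding bilinear forms. It has finite codimension, and $Q(X_0)\subset Y:=\Lambda^\perp$.

Let $U\subset X_0$ have finite codimension. By condition 3, the cone $Q(U)$ lies in no half-space of $Y$, so $\operatorname{conv}Q(U)=Y$. Given $y\in Y$, choose successively $\dim Y+1$ mutually $Q$-orthogonal finite sets $A_j\subset U$ with $y\in\operatorname{conv}Q(A_j)$. As above, Theorem 2.5 gives $y\in Q(U)$.

For a finite-dimensional $V\subset X_0$, write $-Q|_V=\sum_j\ell_j^2\,y_j$ with $\ell_j\in V^*$ and $y_j\in Y$. Choose successively mutually $Q$-orthogonal vectors $w_j\in X_0$ with $Q(w_j)=y_j$. Then (2.1) holds with $J_1u=\sum_j\ell_j(u)w_j$ and the other $J_i$ equal to zero. □

### 3.2 Correction of approximate solutions

We now allow parameters $t\in\mathbb R^n$ and consider

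$$F(t,x)=\sum_{|\gamma|\le d}t^\gamma F_\gamma(x),$$

where the $F_\gamma:X\to\mathbb R^m$ are polynomial mappings of degree at most $d$. For a formal series, $O(|t|^c)$ means that all terms of degree less than $c$ vanish.

**Theorem 3.6** *Given positive integers $n,m,d,\kappa,c$, there is $\beta$ with the following property. Suppose that the mapping $(F_\gamma)_\gamma$ is $\kappa$-balanced, and that a formal power series $\bar x(t)$ with coefficients in $X$ satisfies $F(t,\bar x(t))=O(|t|^\beta)$. Then there is a convergent power series $x(t)$, with values in a finite-dimensional subspace of $X$, such that*

$$F(t,x(t))=0,\qquad x(t)=\bar x(t)+O(|t|^c).$$

*In particular, every formal solution is approximated to any order by convergent solutions.*

By Example 2.2(a), this applies to every finite system of complex polynomial equations in a complex Banach space. In that case the solution extends to complex $t$ by the identity theorem.

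**Lemma 3.7** *Let $g$ be a $(b+dN2^dn^{d!c})$-flexible system of $N$ forms of degrees at most $d$. Let $x_0(t)$ be a convergent series with values in a subspace of dimension at most $b$, and let $y(t)=g(x_0(t))+O(|t|^{d!c})$ be convergent. Then $y(t)=g(x(t))$ for some convergent series $x(t)=x_0(t)+O(|t|^c)$ with values in a finite-dimensional subspace.*

*Proof* Let $\mathfrak m$ be the maximal ideal of the ring of convergent real series, and put $c_e=d!c/e!$. We construct series $x_e$ with

$$x_e-x_0=O(|t|^{c_e}),\qquad g^{e'}(x_e)=y^{e'}\quad(e'\le e).$$

Suppose that $x_{e-1}$ is known. Each component of $y^e-g^e(x_{e-1})$ lies in $\mathfrak m^{c_{e-1}}=\mathfrak m^{ec_e}$. It is therefore a sum of at most $n^{d!c}$ products of $e$ elements of $\mathfrak m^{c_e}$. By the polarization identity, each product is a real linear combination of $2^e$ $e$-th powers of elements of $\mathfrak m^{c_e}$. Thus

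$$y^e-g^e(x_{e-1})=\sum_j\sigma_j(t)^ez_j,\qquad\sigma_j\in\mathfrak m^{c_e},\quad z_j\in\mathbb R^{N_e},$$

with at most $N2^dn^{d!c}$ terms.

Choose successively vectors $w_j$ with $g^e(w_j)=z_j$, each $e$-orthogonal to the span of the values of $x_{e-1}$ and the preceding $w_j$. All subspaces that occur have dimension at most $b+dN2^dn^{d!c}$, so this is possible. By (3.1), $x_e=x_{e-1}+\sum_j\sigma_jw_j$ has the required properties. Take $x=x_d$. □

*Proof of Theorem 3.6* For each $N$, let $\beta_0(N)\ge d!c$ be given by Theorem 2.7 for degree $2d$ and accuracy $d!c$. Apply Theorem 3.3 to $(F_\gamma)_\gamma$ with

$$b(N)=\beta_0(N)^n+dN2^dn^{d!c}.$$

We obtain $F(t,x)=G(t,g(x))$ with $\deg G\le2d$ and $N\le N_0$. Put $\beta=\max_{N\le N_0}\beta_0(N)$.

Let $x_0$ be the part of $\bar x$ of degree less than $\beta_0(N)$. Its coefficients span a space of dimension at most $\beta_0(N)^n$, and $G(t,g(x_0(t)))=O(|t|^{\beta_0(N)})$. Theorem 2.7 gives a convergent series $y=g(x_0)+O(|t|^{d!c})$ with $G(t,y(t))=0$. Lemma 3.7 lifts it to the required solution. □

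### 3.3 The tangent cone

Let $F$ be $\kappa$-balanced and $F(x^*)=0$. A *reduction of $F$ at $x^*$* is a factorization

$$F(x^*+x)=G(g(x))$$

as in Theorem 3.3, with $b(N)=1+dN2^d$. Put $\delta_ty=(ty^1,t^2y^2,\dots,t^dy^d)$, so that $g(tx)=\delta_tg(x)$. Define

$$\mathcal C=\{y\in\mathbb R^N\mid\text{there are }t_j\downarrow0,\ y_j\to y\text{ with }G(\delta_{t_j}y_j)=0\}.$$

This set contains $0$, and it is semialgebraic by the Tarski–Seidenberg theorem.

**Theorem 3.8** *Given $m,d,\kappa$, there are positive integers $\mu$ and $q$ with the following properties. Let $F:X\to\mathbb R^m$ be a $\kappa$-balanced polynomial mapping of degree at most $d$, and let $F(x^*)=0$. On each bounded set there is a constant $C$ such that*

$$\operatorname{dist}(x,M)\le C|F(x)|^{1/\mu}. \tag{3.9}$$

*For a reduction of $F$ at $x^*$ and a vector $h\in X$, the following are equivalent.*

1. *$h\in TM(x^*)$.*
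2. *$g(h)\in\mathcal C$.*
3. *Some convergent series $x^*+th+\sum_{j\ge2}t^{1+(j-1)/q}h_j$, with all $h_j$ in one finite-dimensional subspace, lies in $M$ for small $t\ge0$.*
4. *With $l=q(\mu-1)+1$, there are $h_2,\dots,h_l\in X$ such that*

$$F\Big(x^*+th+\sum_{j=2}^lt^{1+(j-1)/q}h_j\Big)=o(t^\mu).$$

Condition 4 is a finite system of polynomial equations in $h,h_2,\dots,h_l$, and it involves no surjectivity requirement.

*Example 3.9* (Continuation of Example 3.1) Take $g=(x_1,x_2,\langle u,v\rangle)$. These forms belong to $\mathcal H(F)$. They are $K$-rich for every $K$, because any two linear forms and any quadratic form on $\mathbb R^K$ occur together as their pullbacks. By the proof of Theorem 3.3, they are $b$-flexible for every $b$.

The equation $G(\delta_ty)=0$ is equivalent to $y_1=y_2$ and $y_1(y_3-ty_1^3)=0$. Hence

$$TM(0)=\{(x_1,x_2,u,v)\mid x_1=x_2,\ \ x_1\langle u,v\rangle=0\}.$$

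*Proof of Theorem 3.8* We may assume that $x^*=0$. Apply (3.2) with $y$ a point of $G^{-1}(0)$ nearest to $g(x)$. Theorem 2.6 then gives (3.9) with $\mu=d!\max_{N\le N_0}\mu_0(N,d)$.

$1\Rightarrow2$. Take $x_t\in M$ with $x_t/t\to h$. Then $g(x_t/t)\to g(h)$ and $G(\delta_tg(x_t/t))=0$.

$2\Rightarrow3$. Put $y=g(h)$. For $t>0$, the set $\{z\mid G(\delta_tz)=0\}$ is closed and contains $0$. Let $z(t)$ be the lexicographically least of its points nearest to $y$. The semialgebraic function $|z(t)-y|$ has lower limit $0$ as $t\downarrow0$, so $z(t)\to y$.

The point $z(t)$ is a semialgebraic function of $t$, $y$ and the coefficients of $G$ jointly. So the graph of each coordinate $t\mapsto z_i(t)$ is described by polynomials whose number and degrees are bounded in terms of $N,m,d$. This graph has empty interior, so the product of the nonzero polynomials among them vanishes on it. By Puiseux's theorem, $z(t)$ is, for small $t>0$, a convergent power series in $t^{1/q_0}$, where $q_0$ can be chosen to depend only on $N_0,m,d$.

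Put $q=d!\,q_0$ and $t=\tau^q$. Then $z(\tau^q)=g(h)+O(\tau^{d!})$ is a convergent series in $\tau$. Lemma 3.7 with $n=b=c=1$ gives $x(\tau)=h+O(\tau)$ with $g(x(\tau))=z(\tau^q)$. Hence

$$F\big(t\,x(t^{1/q})\big)=G(\delta_tz(t))=0.$$

$3\Rightarrow4$. The terms with $j>l$ contribute $o(t^\mu)$.

$4\Rightarrow1$. By (3.9), the curve in condition 4 is at distance $o(t)$ from $M$. □

### 3.4 The role of the assumptions

*Example 3.10* (Balance cannot be dropped) Let $A$ be multiplication by the variable $\xi$ in the real space $L^2(-1,1)$, and let $b(\xi)=e^{-1/\xi^2}$. For $(s,\alpha,\beta,z)\in\mathbb R^3\times L^2(-1,1)$ consider the four quadratic equations

$$\|z+b\|^2=\alpha,\qquad\langle Az,z+b\rangle=\beta,\qquad\beta=s\alpha,\qquad\|Az\|^2=s\beta.$$

They imply $\|Az-s(z+b)\|^2=0$, that is, $z=sb/(\xi-s)$. This function is not in $L^2$ when $0<|s|<1$. So $x^*=(0,\|b\|^2,0,0)$ is an isolated solution.

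On the other hand, $A^{-k}b\in L^2$ for all $k$. Put $s=t$ and $z=\sum_{k\ge1}t^kA^{-k}b$, and define $\alpha,\beta$ by the first two equations. Since $Az=t(z+b)$, this is a formal solution. Its truncations have residuals of arbitrarily high order and lie at distance at least $|t|$ from $M$ for small $t$. Thus Theorem 3.6, the bound (3.9) and the implication $4\Rightarrow1$ all fail for this system.

*Example 3.11* (Polynomial cannot be replaced by analytic) On the complex space $\ell^2$ let $A=\operatorname{diag}(1/k)$ and $b=(2^{-k})_{k\ge1}$. For $(s,z)\in\mathbb C\times\ell^2$ put

$$y=Az-s(z+b),\qquad f(s,z)=\sum_{k\ge1}s^{2^{k-1}}y_k^{2^k}.$$

The function $f$ is holomorphic near $0$, so it satisfies (2.1) there. It has the formal zero $s=t$, $z=\sum_{k\ge1}t^kA^{-k}b$.

Suppose that a convergent zero agrees with this one up to $O(t^2)$. Along it, the $k$-th term of $f$ either vanishes identically or has order equal to an odd multiple of $2^{k-1}$. These orders are distinct, so every $y_k$ vanishes identically. Hence $(1/k-s)z_k=2^{-k}s$ for all $k$. For large $k$ there is a small complex $t$ with $s(t)=1/k$, which gives a contradiction.

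So Artin's theorem fails for a single holomorphic equation on a Hilbert space.

## 4 Optimization problems with balanced constraints

We return to problem (1.1). Fix a reduction of $F$ at $x^*$, and let

$$\Psi=g^1:X\to\mathbb R^{N_1}$$

be its linear part. Each component of $\Psi$ lies in $\mathcal H_1$. It is therefore a finite linear combination of functionals $F_j^{(k)}(x^*)[h]^{k-1}$, with various $j$, $k$ and $h$. In this sense $\Psi$ plays the part of the modified factor operator of Bednarczuk and Tretyakov (2017). It exists for every balanced mapping and does not depend on the objective.

**Theorem 4.1** *Let $F$ be a balanced polynomial mapping with $F(x^*)=0$, and let $\varphi$ be Fréchet differentiable at $x^*$. If $x^*$ is a local minimizer of (1.1), then there is a unique $\lambda\in\mathbb R^{N_1}$ such that*

$$\varphi'(x^*)+\Psi^*\lambda=0,\qquad\langle\lambda,y^1\rangle\le0\quad\text{for all }y\in\mathcal C. \tag{4.1}$$

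*Conversely, (4.1) implies that $\varphi(x)\ge\varphi(x^*)-o(\|x-x^*\|)$ for $x\in M$.*

*Proof* Assume that $x^*=0$ and put $\ell=\varphi'(0)$. By minimality and Theorem 3.8, $\ell\ge0$ on $g^{-1}(\mathcal C)$.

Suppose that $\ell\notin\operatorname{Im}\Psi^*$. Then some $x_1$ satisfies $g^1(x_1)=0$ and $\ell(x_1)=-1$. Perform the steps (3.8) for $e=2,\dots,d$ with $y=0$, choosing each $w_e$ in $\operatorname{Ker}\ell$. We obtain $x_d$ with $g(x_d)=0\in\mathcal C$ and $\ell(x_d)=-1$, a contradiction. Thus $\ell=-\Psi^*\lambda$. Since $g$ is onto, $\lambda$ is unique and satisfies the inequality in (4.1).

For the converse, let $x_j\in M\setminus\{0\}$ tend to $0$. The sequence $g(x_j/\|x_j\|)$ is bounded in $\mathbb R^N$, and its cluster points lie in $\mathcal C$. By (4.1), $\liminf\ell(x_j)/\|x_j\|\ge0$. □

In Example 3.1, condition (4.1) says that $\varphi'(0)$ is a multiple of the functional $x_1-x_2$.

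If the objective is also expressed through a balanced mapping, the reduction gives a condition that is both necessary and sufficient.

**Theorem 4.2** *Let $P:X\to\mathbb R^m$ be a $\kappa$-balanced polynomial mapping of degree at most $d$, and let $P=G\circ g$ be given by Theorem 3.3 with $b\equiv1$. Let $\Phi:\mathbb R^m\to\mathbb R$ and $D\subset\mathbb R^m$ be arbitrary. Then $x^*$ is a local (respectively, global) minimizer of*

$$\min\ \Phi(P(x))\quad\text{subject to}\quad P(x)\in D$$

*if and only if $g(x^*)$ is a local (respectively, global) minimizer of*

$$\min\ \Phi(G(y))\quad\text{subject to}\quad G(y)\in D.$$

*The second problem has at most $N_0(m,d,\kappa)$ variables.*

*Proof* A point $x$ is feasible exactly when $g(x)$ is, and their objective values agree. The global statement follows because $g$ is onto. The local statement follows because $g$ is continuous and open. □

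This covers problem (1.1) whenever the pair $(\varphi,F)$ is balanced. It also covers inequality constraints and least squares objectives built from balanced data.

## 5 Conclusions

For balanced polynomial equations, the degeneracy is carried by a polynomial system in boundedly many variables. As a result, the curves with fractional powers used by Bednarczuk and Tretyakov describe the whole tangent cone, and sufficiently accurate approximate solutions can always be corrected. The number of terms, the exponents and the required accuracy are bounded in terms of the data listed in Theorems 3.6 and 3.8.

The results do not contain those of the $p$-regularity theory, which apply to smooth nonpolynomial mappings and to infinite-dimensional target spaces. Our proof gives no explicit values of $N_0$, $\mu$, $q$ and $\beta$, and the multiplicative constants in (3.2) and (3.9) depend on the mapping. Proposition 3.5 shows that the balance condition is exact in degree two when additional linear constraints are allowed. In higher degrees we have proved only that it is sufficient.

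## References

Ananyan T, Hochster M (2020) Small subalgebras of polynomial rings and Stillman's conjecture. J Am Math Soc 33:291–309

Artin M (1968) On the solutions of analytic equations. Invent Math 5:277–291

Artin M (1969) Algebraic approximation of structures over complete local rings. Publ Math IHÉS 36:23–58

Arutyunov AV (2000) Optimality conditions: abnormal and degenerate problems. Kluwer, Dordrecht

Bárány I (1982) A generalization of Carathéodory's theorem. Discrete Math 40:141–152

Bednarczuk EM, Tretyakov A (2017) p-regular nonlinearity: tangency at singularity in degenerate optimization problems. Math Methods Oper Res 86:485–500

Brauer R (1945) A note on systems of homogeneous algebraic equations. Bull Am Math Soc 51:749–755

Brezhneva O, Tretyakov A (2003) Optimality conditions for degenerate extremum problems with equality constraints. SIAM J Control Optim 42:729–745

Erman D, Sam SV, Snowden A (2019) Big polynomial rings and Stillman's conjecture. Invent Math 218:413–439

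Ji S, Kollár J, Shiffman B (1992) A global Łojasiewicz inequality for algebraic varieties. Trans Am Math Soc 329:813–818

Kazhdan D, Ziegler T (2020) Properties of high rank subvarieties of affine spaces. Geom Funct Anal 30:1063–1096

Kurdyka K, Spodzieja S (2014) Separation of real algebraic sets and the Łojasiewicz exponent. Proc Am Math Soc 142:3089–3102

Ledzewicz U, Schättler H (1998) A high-order generalization of the Lyusternik theorem. Nonlinear Anal 34:793–815

Ramis J-P (1970) Sous-ensembles analytiques d'une variété banachique complexe. Springer, Berlin

Rond G (2020) Artin approximation over Banach spaces. arXiv:2004.08877

Słodkowski Z (1986) Local maximum property and q-plurisubharmonic functions in uniform algebras. J Math Anal Appl 115:105–130

Stiefenhofer M (2019) Direct sum condition and Artin approximation in Banach spaces. arXiv:1905.07583

Tretyakov A (1984) Necessary and sufficient conditions for optimality of p-th order. Comput Math Math Phys 24:123–127
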